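# Optimal Randomness for Unbiased Conditional Random Sampling with Rounded Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Conditional Random Sampling (CRS) sketch keeps a bounded number of flow records at each node, and gives unbiased estimates of all linear summary statistics of several streams. The known proofs of unbiasedness assume a fully random ordering of the $n$ possible flow labels, which takes $\Theta(n\log n)$ bits to describe.

In this paper, we determine how much randomness exact unbiasedness needs when the sampling threshold is rounded down to a fixed grid of relative resolution $1/q$. For powers of two $n$ and $q\le n/2$, the answer is
$$\Theta\big(\log n+q\log(1+\log(n/q))\big)$$
random bits in expectation. The upper bound comes from an explicit generator that runs in expected time polynomial in $q$ and $\log n$. The lower bound holds for every such grid and every distribution on permutations. We also show that $O(\log n)$ expected bits give zero bias together with $1+o(1)$ times the variance under ideal hashing, for a fixed number of streams as $n$ and the sketch sizes grow, provided some stream has at least twice as many flows as its sketch holds.

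## 1 Introduction

Many network measurement tasks concern the traffic that several routers have in common. Conditional Random Sampling [14] supports such tasks with one small sketch per router. The routers agree on a permutation of the flow labels, and each retains the $k$ flows of its stream that come first. Zhao et al. [18] proved that the resulting estimator is unbiased for every linear statistic of any number of streams. This matters when many estimates are added up, because their biases can accumulate.

That theorem assumes a uniformly random permutation, and its generalizations [4, 5, 17] assume fully independent hash values. Neither can be stored when $n=2^{96}$. Practical hash functions give concentration [1, 16] or approximately uniform samples [3], but they can introduce bias [16].

In this paper we remove the assumption of full randomness and keep the exact conclusion. The sketch is maintained as before. At query time, we round the threshold down by a factor of less than $1+1/q$. For $n$ and $q$ powers of two, we obtain three results.

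1. We characterize the random permutations for which this estimator is unbiased on all inputs (Lemma 1).
2. We generate such a permutation from $O(\log n+q\log(1+\log(n/q)))$ expected bits, and prove that this is optimal for every fixed grid of this resolution (Theorem 1). When $q=n/2$ nothing is rounded, and we obtain the identity of [18] from $\Theta(n)$ bits. When $q=O(\log n/\log\log n)$, we need only $O(\log n)$ bits.
3. After a 5-wise independent hash is applied first, the variance for $m$ streams with sketch sizes at least $k\ge3$ is at most $1+O(1/q+m/\sqrt k)$ times that under ideal hashing, provided some stream has at least twice as many flows as its sketch holds (Section 4).

Section 2 sets up the problem. Section 3 gives the generator, its analysis and the lower bound. Section 4 bounds the variance. Section 5 reviews earlier work, and Section 6 concludes.

## 2 Problem Statement

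We use the model of [18]. There are $m$ rows of $n$ balls, with one row per stream and one column per flow label. Ball $(r,j)$ is red if flow $j$ occurs in stream $r$, and white otherwise. Let $A_r\subseteq[n]$ be the set of red columns of row $r$, and let $k_r\ge2$ be its sketch size. A random permutation $\pi$, independent of the data, assigns ranks to the columns. Let $Z_r$ be the $k_r$-th smallest rank in $A_r$, or $n+1$ if $|A_r|<k_r$, and let $Z=\min_r Z_r$.

A *grid* $G$ is a sequence of integers $n=t_0>t_1>\dots>t_L=1$. Let $T$ be the largest grid point that is at most $Z-1$. We call $\pi$ *$G$-unbiased* if
$$\mathrm E\left[\frac{1_{\{\pi(j)\le T\}}}{T}\right]=\frac1n \tag{1}$$
for all $m$, all $A_r$, all $k_r\ge 2$ and all $j\in[n]$. The theorem of [18] says that the uniform permutation is $G$-unbiased for the complete grid $G=[n]$.

A grid is *$q$-fine* if $t_i-t_{i+1}\le\max(1,t_i/q)$ for all $i$. For $n=2^w$ and $q=2^\kappa\le n/2$, let $G_q$ consist of the integers in $[n]$ whose binary digits after the leading $\kappa+1$ are zero. This grid is $q$-fine, and it gives
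$$T\le Z-1<(1+1/q)\,T.$$
Note that $G_{n/2}=[n]$.

Our goal is to minimize the expected number of fair bits needed to generate $\pi$. These bits form the seed that the nodes share. Their expected number is at least the Shannon entropy $H(\pi)$ [13].

Throughout, $S_i=\{j:\pi(j)\le t_i\}$. A set $S$ *overflows* if $|S\cap A_r|\ge k_r$ for some $r$. Thus $T=t_I$, where $I$ is the first index at which $S_I$ does not overflow, and $I>i$ exactly when $S_i$ overflows. We write $\log$ for the binary logarithm and $(x)_a=x(x-1)\cdots(x-a+1)$.

## 3 Conditional Random Sampling with a Short Seed

### 3.1 The Algorithm

Identify the columns with $\{0,1\}^w$. A *cell of depth $d$* is the set of strings with a given $d$-bit prefix. We build $S_0\supset S_1\supset\dots\supset S_L$ by deleting one cell per step.

The steps are grouped into $D=\log(n/q)$ *phases*, numbered $d=\kappa+1,\dots,w$. Phase $d$ starts with $q$ cells of depth $d-1$, splits them into $2q$ cells of depth $d$, and deletes $q$ of these. The last phase continues until one column is left. The sizes of the sets $S_i$ are exactly the points of $G_q$.

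In the *reference chain*, every step deletes a uniformly random current cell, using fresh randomness. Let $P_i(S)$ be the probability that $S_i=S$ in this chain. Suppose step $i$, which leads from $S_i$ to $S_{i+1}$, lies in phase $d$ and starts with $c$ cells. Let $S$ be a union of $c$ cells of depth $d$, and let $a_\ell(S)$ be the number of cells of depth $\ell$ that meet $S$. Then
$$P_i(S)=\binom{2q}{c}^{-1}\prod_{\ell=\kappa+1}^{d-1}\frac{(q)_{a_\ell(S)}}{(2q)_{a_\ell(S)}}. \tag{2}$$
Indeed, the $a_\ell(S)$ ancestors of $S$ must survive each phase $\ell<d$, and the cells of $S$ must be the $c$ cells remaining in phase $d$.

The reference chain uses too much randomness. We will see that unbiasedness depends only on the laws of consecutive pairs $(S_i,S_{i+1})$. Algorithm 1 reproduces these laws from a single random number, which it reuses at every step. Cells and columns are ordered lexicographically.

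**Algorithm 1** Generating the permutation

1. **INPUT:** $U$ uniform in $[0,1)$
2. $S_0:=[n]$, $\;z:=U$
3. **for** $i=0,\dots,L-1$ **do**
4. $\quad$ let $C_0<\dots<C_{c-1}$ be the cells of $S_i$ at the depth of the current phase
5. $\quad p:=P_i(S_i)/c$, $\;v:=\lfloor z/p\rfloor$, $\;z':=z-vp$
6. $\quad S_{i+1}:=S_i\setminus C_v$, and give the columns of $C_v$ the ranks $t_{i+1}+1,\dots,t_i$ in order
7. $\quad z:=z'+\sum_C P_i(S_{i+1}\cup C)/c$, summed over the cells $C<C_v$ of this depth outside $S_{i+1}$
8. **end for**
9. give the remaining column rank 1, and **OUTPUT** $\pi$

Each node keeps its $k_r$ flows of smallest rank. Let $x_{r,j}$ be the size of flow $j$ in stream $r$, and let $g_j=g(x_{1,j},\dots,x_{m,j})$ for a function $g$ with $g(0,\dots,0)=0$. Algorithm 2 estimates $\sum_j g_j$. Since $T<Z$, the sketches contain every record it needs.

**Algorithm 2** Answering a query

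1. **INPUT:** $m$ sketches and a function $g$
2. $T:=$ the number $Z-1$ with all but its leading $\kappa+1$ binary digits set to zero
3. **OUTPUT** $X=(n/T)\sum_{j:\pi(j)\le T}g_j$

### 3.2 Implementation Details

All the values $P_i(S)$ are multiples of $((2q)!)^{-D}$, so exact rational arithmetic is efficient. The sum in line 7 has many terms. By (2), however, a term depends on $C$ only through the longest prefix that $C$ shares with a cell of $S_{i+1}$. The cells outside $S_{i+1}$ therefore fall into at most $2qw$ intervals on which the term is constant, one for each subtree hanging off the trie of $S_{i+1}$. There are at most $q(D+1)$ steps.

The digits of $U$ are read one at a time. After $b$ digits, we run the algorithm on the left endpoint of the resulting dyadic interval. If $z'+2^{-b}\le p$ at every step, the whole interval gives the same output, and we stop reading. Each such test takes time polynomial in $q$, $\log n$ and $b$.

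The seed is expanded once into a table with $2q$ entries per phase. An entry gives either the step at which a cell is deleted or the cell's index in the next phase. A fixed column reaches phase $d$ with probability $2^{\kappa+1-d}$, so evaluating $\pi$ on it takes fewer than two lookups in expectation.

### 3.3 Unbiasedness and Seed Length

**Theorem 1.** *Let $n$ and $q$ be powers of two with $1\le q\le n/2$, and let*
$$R(n,q)=\log n+q\log\big(1+\log(n/q)\big).$$

*(a) Algorithm 1 outputs a $G_q$-unbiased permutation. It reads $O(R(n,q))$ fair bits in expectation, and its expected running time is polynomial in $q$ and $\log n$.*

*(b) For every $q$-fine grid $G$, every $G$-unbiased random permutation has entropy $\Omega(R(n,q))$.*

*The implied constants are absolute.*

Remark: The seed length does not depend on the number of streams or on the sketch sizes.

We prove part (a) here and part (b) in Section 3.4. Call step $i$ *balanced* if
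$$\Pr[j\in S_{i+1}\mid S_i]=\frac{t_{i+1}}{t_i}\,1_{\{j\in S_i\}}\quad\text{for all } j.$$
The conditioning is on $S_i$ alone. This is what allows randomness to be reused.

**Lemma 1.** *For any grid $G$, a random permutation is $G$-unbiased if and only if every step is balanced. Moreover, fix $k\ge2$ and suppose only that (1) holds for $m=1$, $k_1=k$, every $A_1$ and every $j\in A_1$. Then every step with $t_i\ge k$ is balanced.*

*Proof.* For a set $S$ of size $t_i$ with $i<L$, let
$$\beta_j(S)=\mathrm E\left[1_{\{S_i=S\}}\left(\frac{1_{\{j\in S_{i+1}\}}}{t_{i+1}}-\frac{1_{\{j\in S_i\}}}{t_i}\right)\right].$$
This is zero when $j\notin S$. Step $i$ is balanced exactly when $\beta_j(S)=0$ for all $j$ and all $S$ of size $t_i$. Telescoping over $i<I$ gives
$$\mathrm E\left[\frac{1_{\{\pi(j)\le T\}}}{T}\right]-\frac1n=\sum_{S\text{ overflows}}\beta_j(S). \tag{3}$$
Hence balance implies (1).

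For the second statement, fix $j$ and describe a set $A_1\ni j$ by indicator variables $\xi_x$, $x\ne j$. A set $S\ni j$ overflows when $\sum_{x\in S\setminus\{j\}}\xi_x\ge k-1$. Write the indicator of this event as a multilinear polynomial in the variables indexed by $S\setminus\{j\}$. If $s=|S|-1\ge k-1$, the product of all $s$ variables has coefficient
$$\sum_{u=k-1}^{s}(-1)^{s-u}\binom su=(-1)^{s-k+1}\binom{s-1}{k-2}\ne0.$$

By assumption, the right side of (3) vanishes for all $\xi$, so it is the zero polynomial. Suppose $\beta_j(S)\ne0$ for some $S$ with $|S|\ge k$, and take a largest such $S$. No other set contributes to the monomial $\prod_{x\in S\setminus\{j\}}\xi_x$, so its coefficient is nonzero, a contradiction. Taking $k=2$ gives the "only if" part of the first statement. ∎

**Lemma 2.** *In Algorithm 1, each pair $(S_i,S_{i+1})$ has the same law as in the reference chain. Given this pair, the value $z'$ at step $i$ is uniform in $[0,p)$.*

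*Proof.* We show by induction that, at the start of step $i$, the pair $(S_i,z)$ is distributed according to length on the disjoint union of the intervals $\{S\}\times[0,P_i(S))$. This holds for $i=0$.

Line 5 cuts each interval into $c$ pieces of length $p$, one for each possible $S_{i+1}$. The length $p$ is the reference probability of the corresponding pair, and $z'$ is the position within the piece. This gives both claims at step $i$. Line 7 places end to end the pieces that lead to the same set $S'$. Their total length is $P_{i+1}(S')$, which completes the induction. ∎

The reference chain is balanced, so Lemmas 1 and 2 show that the output is $G_q$-unbiased. To bound the seed, we must show that the pieces encountered are rarely short. By (2), this amounts to showing that the surviving cells have few ancestors.

**Lemma 3.** *Let $S$ be the set at the start of phase $d$, and let $\Lambda_d=\sum_{\ell=\kappa+1}^{d-1}a_\ell(S)$. Then*
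$$\mathrm E\exp\left(\frac{\Lambda_d-D}{4q}\right)\le 2(D+1).$$

*Proof.* By Lemma 2 we may work with the reference chain. Number the $q$ cells of depth $\kappa$ in any order, and number the $q$ survivors of each phase $\ell<d$ in uniformly random order. Let $f_\ell$ map a survivor's number to its parent's number and the last bit of its prefix. The maps $f_\ell:[q]\to[q]\times\{0,1\}$ are independent uniformly random injections.

The numbers of the depth-$\ell$ ancestors of $S$ are determined by $f_{\ell+1},\dots,f_{d-1}$. Given these maps, any two such ancestors are siblings with probability $1/(2q-1)$. The number of sibling pairs is $a_\ell(S)-a_{\ell-1}(S)$. With $b_\ell=a_\ell(S)-1$ and $\eta=q/D$, we get
$$\begin{aligned}
\mathrm E[b_{\ell-1}+\eta\mid f_{\ell+1},\dots,f_{d-1}]
&=b_\ell+\eta-\frac{b_\ell(b_\ell+1)}{4q-2}\\
&\le b_\ell+\eta-\frac{b_\ell^2-\eta^2}{4q}
\le(b_\ell+\eta)\exp\left(-\frac{b_\ell-\eta}{4q}\right).
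\end{aligned}$$
Applying this for each $\ell$ gives
$$\mathrm E\left[(b_\kappa+\eta)\exp\left(\sum_{\ell=\kappa+1}^{d-1}\frac{b_\ell-\eta}{4q}\right)\right]\le q+\eta.$$
The sum has at most $D$ terms, and $b_\kappa\ge0$. Hence $\mathrm E\exp(\sum_\ell b_\ell/(4q))\le(D+1)e^{1/4}$. Finally, $\sum_\ell b_\ell\ge\Lambda_d-D$. ∎

*Proof of Theorem 1(a).* Unbiasedness was shown above. Fix $s\ge0$ and let
$$x=D+4q\big(s+\ln(2D(D+1))\big).$$
By Lemma 3, Markov's inequality and a union bound over the phases, $\max_d\Lambda_d\le x$ with probability at least $1-e^{-s}$.

The ratios $(2q-u)/(q-u)$ increase with $u$. So for $a\le q$ we have $(2q)_a/(q)_a\le\binom{2q}{q}^{a/q}\le4^a$. Also $\binom{2q}{c}\le 4^q$, and the counts $a_\ell$ cannot increase during a phase. By (2), whenever $\max_d\Lambda_d\le x$, every step has
$$p\ge p_*:=4^{-q-x}/n.$$

Let $b=\lceil 2(q+x)+2\log n+1+2s\rceil$. Call a step *close* if $z'$ is within $2^{-b}$ of $0$ or of $p$. By Lemma 2, a given step is close and has $p\ge p_*$ with probability at most $2^{1-b}/p_*$. There are fewer than $n$ steps, so some step is close with probability at most
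$$e^{-s}+n\,2^{1-b}/p_*\le 2e^{-s}.$$

Along a fixed sequence of deletions, all updates of $z$ are translations. If no step is close, every input within $2^{-b}$ of $U$ therefore makes the same deletions, and $b$ digits suffice. Since $b=O(R(n,q)+qs)$ and $q\le R(n,q)$, the expected number of digits is $O(R(n,q))$. The same tail bound and Section 3.2 give the running time. ∎

**Corollary 1.** *With $\pi$ from Algorithm 1, the output of Algorithm 2 satisfies $\mathrm E X=\sum_j g_j$, for any number of streams and any sketch sizes $k_r\ge2$.*

*Proof.* Multiply (1) by $ng_j$ and sum over $j$. ∎

Remark: For $q=1$ there is a simpler generator. Take any bijection $\sigma$ of $\{0,1\}^w$ and rank the columns by $\sigma(j)\oplus u$, for a uniform word $u$. Step $i$ is decided by bit $i+1$ of $u$, which is independent of $S_i$, so every step is balanced.

### 3.4 Optimality of the Seed Length

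The idea is that a fixed set as large as one deleted block has a fair chance of meeting a much later $S_i$. The block that was actually deleted never does. The later set must therefore carry information about every earlier deletion.

**Lemma 4.** *Let $q\ge4$, $k\ge2$ and $s=\max(q,k)\le n/2$. Suppose $G$ is $q$-fine and every step with $t_i\ge k$ is balanced. Then*
$$H(\pi)\ge\frac q{16}\ln\left(1+\frac45\ln\frac n{2s}\right).$$

*Proof.* We prove the bound in nats, which implies it in bits. Since $H(\pi)\ge H(S_i)$, it suffices to bound the entropy of a single $S_i$. Replace $(S_i)$ by the Markov chain with the same laws of consecutive pairs. This preserves balance and the law of each $S_i$.

Let $\varepsilon=1/q$ and $u_0=n$. As long as $u_i\ge2s$, let $u_{i+1}$ be the largest grid point that is at most $(1-\varepsilon)u_i$. The grid point just above $u_{i+1}$ exceeds $(1-\varepsilon)u_i\ge s$. So all steps from $u_i$ to $u_{i+1}$ are balanced, and fineness gives $u_{i+1}\ge(1-\varepsilon)^2u_i$. Thus
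$$\delta_i:=1-u_{i+1}/u_i\in[\varepsilon,2\varepsilon].$$
The sequence ends at some $u_\nu<2s$. Since $-\ln(1-2\varepsilon)\le4\varepsilon$,
$$4\varepsilon\nu\ge\ln\frac n{2s}. \tag{4}$$
Let $V_i$ be the set of size $u_i$ in the chain. Then $V_0,\dots,V_\nu$ is a Markov chain with $\Pr[j\in V_{i+1}\mid V_i]=(1-\delta_i)1_{\{j\in V_i\}}$.

Fix $i<\nu$, condition on $V_i$, and fix a set $B\subseteq V_i$ of size $\delta_iu_i$. For $l\ge i$, let $M_l=|B\cap V_l|/u_l$. This is a martingale with $M_i=\delta_i$. We have $M_{l+1}=(M_l-Y)/(1-\delta_l)$, where $Y=|B\cap(V_l\setminus V_{l+1})|/u_l$ lies in $[0,\delta_l]$ and has conditional mean $\delta_lM_l$. Hence
$$\mathrm{Var}(M_{l+1}\mid V_l)\le\frac{\delta_l^2M_l}{(1-\delta_l)^2}\le16\varepsilon^2M_l.$$
Summing gives $\mathrm E M_\nu^2\le\delta_i^2+16\varepsilon^2(\nu-i)\delta_i$. By Cauchy–Schwarz,
$$\Pr[B\cap V_\nu\ne\emptyset\mid V_i]\ge\frac{\delta_i^2}{\mathrm E M_\nu^2}\ge\gamma_i:=\frac1{1+16\varepsilon(\nu-i)}. \tag{5}$$

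Still given $V_i$, consider the event $V_\nu\subseteq V_{i+1}$. It has probability 1 under the joint law of $(V_{i+1},V_\nu)$. Under the product of the two marginals it has probability at most $1-\gamma_i$, by (5) with $B=V_i\setminus V_{i+1}$. Mutual information is the relative entropy between these two laws, so the data processing inequality gives
$$I(V_{i+1};V_\nu\mid V_i)\ge\ln\frac1{1-\gamma_i}\ge\gamma_i.$$
By the Markov property, the left side equals $H(V_\nu\mid V_i)-H(V_\nu\mid V_{i+1})$. Summing over $i$, we get
$$H(V_\nu)\ge\sum_{l=1}^{\nu}\frac1{1+16\varepsilon l}\ge\int_1^{\nu+1}\frac{dl}{1+16\varepsilon l}=\frac q{16}\ln\left(1+\frac{16\varepsilon\nu}{1+16\varepsilon}\right).$$
The lemma follows from (4) and $1+16\varepsilon\le5$. ∎

*Proof of Theorem 1(b).* By Lemma 1, every step is balanced. The column of rank 1 is therefore uniform, and $H(\pi)\ge\log n$. This settles the cases $q<4$ and $n<16$.

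Otherwise let $q'=\min(q,n/4)$. The grid is $q'$-fine, $q'\ge\max(4,q/2)$, and $\log(n/(2q'))\ge\frac12\log(n/q)$. Lemma 4 with $q'$ and $k=2$ gives $H(\pi)=\Omega(q\log(1+\log(n/q)))$. The two bounds together give $\Omega(R(n,q))$. ∎

Remark: By the second part of Lemma 1, Lemma 4 applies even if unbiasedness is required only for the flows of a single stream, with one fixed sketch size $k$.

## 4 Accuracy

In this section we show that the short seed costs little in variance. Algorithm 1 treats nearby labels alike, so we first spread the flows out.

Let $n=2^w\ge4$, and let $h:[n]\to\{0,1\}^{10w}$ be uniform and 5-wise independent. A random polynomial of degree at most 4 over $\mathrm{GF}(2^{10w})$ will do. Place flow $j$ in column $(h(j),j)$ of a matrix with $n^{11}$ columns, and leave all other columns white. Run Algorithms 1 and 2 on these $n^{11}$ columns, with $q\le n/2$ a power of two and $\pi$ independent of $h$. Distinct flows never share a column, and the expected seed length is $O(\log n+q\log\log n)$.

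Let $K_r=k_r-1$, $K=\min_rK_r$, $\rho=\max_r|A_r|/K_r$ and $\|g\|^2=\sum_jg_j^2$. If $\rho\le1$, nothing overflows and the estimate is exact.

**Theorem 2.** *In this setting, suppose $k_r\ge3$ for all $r$ and $\rho>1$. Then $\mathrm EX=\sum_jg_j$, and*
$$\mathrm{Var}\,X\le\left[\Big(1+\frac1q\Big)\Big(1+\frac{9m}{\sqrt K}\Big)\rho-1\right]\|g\|^2.$$

*Proof.* Unbiasedness follows from Corollary 1 by conditioning on $h$. Identify each flow with its column. Let $\lambda_i=n^{11}/t_i$, $X_i=\lambda_i\sum_{j\in S_i}g_j$ and $\Delta_i=X_{i+1}-X_i$. Then $X=X_I$ and $X_0=\mathrm EX$.

*Late steps.* Let $S_J$ be the set at the end of phase $10w$. If $I>J$, then at least three flows lie in $S_J$. This has probability at most $n^3(q/n^{10})^3\le n^{-24}$. We always have $(X-X_0)^2\le(n^{11}\sum_j|g_j|)^2\le n^{23}\|g\|^2$. So this event contributes at most $\|g\|^2/n$ to the variance.

*Early steps.* The pair $(h,S_i)$ determines $X_i$ and whether $S_i$ overflows. Balance gives $\mathrm E[\Delta_i\mid h,S_i]=0$. Telescoping $(X_{\min(I,J)}-X_0)^2$ therefore yields
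$$\mathrm{Var}\,X\le\frac{\|g\|^2}n+\sum_{i<J}\mathrm E\big[1_{\{S_i\text{ overflows}\}}\Delta_i^2\big]. \tag{6}$$

Fix $i<J$ and condition on $\pi$. Both $S_i$ and $S_{i+1}$ are unions of cells of depth $10w$, so a flow lands in them with probabilities $1/\lambda_i$ and $1/\lambda_{i+1}$. Let $F\ge1_{\{S_i\text{ overflows}\}}$ be a polynomial of degree at most 3 in the counts $Y_r=|A_r\cap S_i|$.

Each term in the expansion of $F\Delta_i^2$ involves at most five flows, so we may compute its expectation as if $h$ were fully independent. In that model, given which flows lie in $S_i$, the flows' contributions to $\Delta_i$ are independent and have mean zero. Hence
$$\mathrm E[F\Delta_i^2]=(\lambda_{i+1}-\lambda_i)\sum_jg_j^2\,\mathrm E[F\mid j\in S_i]. \tag{7}$$

Let $y=\lambda_i/\rho$, $\theta=K^{-1/2}$ and $\mu_r=\mathrm EY_r\le K_r/y$. We may always take $F=1$, and we have two further choices.

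- If $1+\theta<y\le K$, take $F=\sum_r(Y_r-\mu_r)^2/(k_r-\mu_r)^2$. Here $\mathrm E[(Y_r-\mu_r)^2\mid j\in S_i]\le\mu_r+1\le2K_r/y$ and $k_r-\mu_r\ge K_r(1-1/y)$. So $\mathrm E[F\mid j\in S_i]\le 2my/(K(y-1)^2)$.
- If $y>K$, take $F=\sum_r(Y_r)_3/(k_r)_3$. Here $\mathrm E[(Y_r)_3\mid j\in S_i]\le\mu_r^3+3\mu_r^2$ and $(k_r)_3\ge\frac34K_r^3$. So $\mathrm E[F\mid j\in S_i]\le6m/(Ky^2)$.

Let $\Phi(y)=1$ for $0\le y\le1+\theta$. For larger $y$, let $\Phi(y)$ be the minimum of 1 and the applicable bound. Then $\Phi$ is nonincreasing, and since $K\ge2$,
$$\int_0^\infty\Phi\le1+\theta+\frac{2m}K\Big(\frac1\theta+\ln\frac K\theta\Big)+\frac{6m}{K^2}\le1+\frac{8m}{\sqrt K}.$$

For $i<J$ we have $\lambda_{i+1}\le\alpha\lambda_i$, where $\alpha=1+1/q$. Hence
$$\sum_{i<J}(\lambda_{i+1}-\lambda_i)\,\Phi(\lambda_i/\rho)\le\int_1^\infty\Phi\Big(\frac u{\alpha\rho}\Big)du=\alpha\rho\int_0^\infty\Phi-1.$$
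Combine this with (6) and (7). The term $1/n$ is absorbed because $\rho>1$ implies $n>K$. ∎

**Corollary 2.** *If also $\rho\ge2$, then $\mathrm{Var}\,X$ is at most $1+O(1/q+m/\sqrt K)$ times the variance of unrounded CRS with independent uniform hash values in $(0,1)$.*

*Proof.* Under ideal hashing, the weights of distinct flows are uncorrelated. The weight of flow $j$ is $1/\tau_j$ with conditional probability $\tau_j$, and zero otherwise, where $\tau_j$ is the threshold obtained by setting the hash value of $j$ to 0 ([4, Lemmas 4.1 and 4.2], and [5] for unequal sketch sizes). The ideal variance is thus $\sum_jg_j^2(\mathrm E[1/\tau_j]-1)$.

For $a\ge 2$, the reciprocal of the $a$-th smallest of $N$ uniform values has mean $N/(a-1)$. Take a row $r$ that attains $\rho$. Then $\mathrm E[1/\tau_j]$ is at least $(|A_r|-1)/(K_r-1)$ if $j\in A_r$, and at least $|A_r|/K_r$ otherwise. Both are at least $\rho$, so the ideal variance is at least $(\rho-1)\|g\|^2$. Now apply Theorem 2. ∎

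For $q=\Theta(\log n/\log\log n)$, the expected seed length is $O(\log n)$. The factor in Corollary 2 then tends to 1 as $n$ and $K$ grow with $m$ fixed.

## 5 Related Work

Our starting point is the unbiasedness theorem of Zhao et al. [18]. Cohen and Kaplan [4] prove unbiasedness and zero covariance for combinations of bottom-$k$ sketches. The Theta-Sketch framework [5] covers a wide class of thresholds, including thresholds rounded down to a geometric grid. Ting [17] treats thresholds given by stopping times in decreasing order of rank. Rounding and the stopping-time view are thus not new, but these works assume fully independent ranks.

A second line of work analyzes realistic hash functions. Thorup [16] proves concentration for bottom-$k$ samples under 2-wise independence, and gives an example of bias. Aamand et al. [1] obtain strong concentration with tabulation hashing. Chen et al. [3] give $k$-min-wise hashing with multiplicative error $\delta$ from $O((k+\log(1/\delta))\log(n/\delta))$ bits. They approximate the whole law of the sample, whereas we obtain its first moments exactly, with a seed independent of $k$. Karayel et al. [9] give an unbiased distinct counter without hashing, but its samples are not coordinated across streams.

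The two ends of our trade-off have classical counterparts. For $q=1$, the estimator is Wegman's adaptive sampling [7], and the argument with a random XOR mask is an instance of Knuth's tree estimator [12]. On the complete grid, balance is the backward uniformity studied by Knudsen and Thorup [11]. They show that it is equivalent to min-wise independence, for which $\Theta(n)$ bits are necessary and sufficient [2, 11]. Given Lemma 1, the entropy bound for $q=n/2$ follows from their work. To our knowledge, the converse in Lemma 1, the tight bound between these two ends, and Theorem 2 are new.

Algorithm 1 builds on the interval method [8] and on randomness recycling [6]. Murray and Elliott [15] similarly drive a Markov chain with an auxiliary uniform variable that is updated through the reversed transition. Lemma 3 is a discrete version of tree-length estimates for the coalescent [10], and (5) adapts the standard second-moment bound on the survival of a critical branching process.

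## 6 Conclusions

In this paper we showed that CRS does not need full randomness to be exactly unbiased. With the threshold rounded to a fixed grid of resolution $1/q$, an expected $\Theta(\log n+q\log(1+\log(n/q)))$ bits are necessary and sufficient. Under the assumptions of Section 4, a logarithmic seed also keeps the variance within a factor $1+o(1)$ of that under ideal hashing.

Two questions remain. Our seed length is bounded in expectation and has an exponential tail, but we have not shown the same bound in the worst case. Our lower bound concerns estimators of the form (1) on a fixed grid, and other estimators might achieve a different trade-off.

## References

1. A. Aamand, I. O. Bercea, J. B. T. Houen, J. Klausen, and M. Thorup. Hashing for sampling-based estimation. arXiv:2411.19394, 2024.
2. A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *J. Comput. Syst. Sci.*, 60:630–659, 2000.
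3. X. Chen, S. Huang, X. Li, and H. Wang. Bounded independence for $k$-min-wise hashing: Tight bounds and limitations of structured hashing. arXiv:2607.27157, 2026.
4. E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. arXiv:0903.0625, 2009.
5. A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. arXiv:1510.01455, 2015.
6. T. L. Draper and F. A. Saad. Efficient online random sampling via randomness recycling. arXiv:2505.18879, 2025.
7. P. Flajolet. On adaptive sampling. *Computing*, 43, 1990.
8. T. S. Han and M. Hoshi. Interval algorithm for random number generation. *IEEE Trans. Inf. Theory*, 43, 1997.
9. E. Karayel, D. Khu, K. S. Meel, Y. K. Tan, and S. J. Watt. Verification of the CVM algorithm with a new recursive analysis technique. *Archive of Formal Proofs*, 2025.
10. J. F. C. Kingman. The coalescent. *Stochastic Process. Appl.*, 13, 1982.
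11. M. B. T. Knudsen and M. Thorup. The entropy of backwards analysis. arXiv:1704.04509, 2017.
12. D. E. Knuth. Estimating the efficiency of backtrack programs. *Math. Comp.*, 29, 1975.
13. D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, 1976.
14. P. Li, K. W. Church, and T. Hastie. One sketch for all: Theory and application of conditional random sampling. In *NIPS*, 2008.
15. I. Murray and L. T. Elliott. Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187, 2012.
16. M. Thorup. Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence. In *STOC*, 2013. Full version arXiv:1303.5479.
17. D. Ting. Adaptive threshold sampling. arXiv:1708.04970.
18. H. Zhao, N. Hua, A. Lall, P. Li, J. Wang, and J. Xu. Towards a universal sketch for origin-destination network measurements. In *Network and Parallel Computing*, 2011.
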